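# Sparse Gaussian Process Regression with Optimal Wasserstein Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Huggins, Campbell, Kasprzak and Broderick proposed judging a sparse Gaussian process (GP) by its 2-Wasserstein distance to the exact posterior, and choosing inducing points by minimizing a tractable upper bound, the preconditioned Fisher (pF) divergence. We determine exactly how far this approach can be improved. We give an explicit function $g$, with $g(\varepsilon)=\varepsilon+(2/3)^{3/2}\varepsilon^2+O(\varepsilon^3)$ near zero and $g(\varepsilon)=\infty$ precisely when $\varepsilon\ge1$. If some set of $M$ inducing points has error at most $\varepsilon$, then every minimizer of a new closed-form objective has error at most $g(\varepsilon)$. This objective costs $O(NM^2)$ for $N$ observations. Conversely, no deterministic objective computed from $o(N^{3/2})$ kernel evaluations has a better guarantee, at any value of $\varepsilon$. The pF and variational objectives have no finite guarantee of this kind.

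## 1 Introduction

Gaussian process regression supplies both predictions and uncertainties, but its cost is cubic in the number $N$ of observations. Sparse approximations reduce the cost to $O(NM^2)$ by summarizing the data through $M$ inducing points, which are chosen by optimizing an objective. Huggins et al. (2019) argued that the quantity to control is the 2-Wasserstein distance to the exact posterior, because it bounds the errors in pointwise means and standard deviations. As that distance involves the exact posterior, they minimize a surrogate. How much must be lost by using a surrogate? We answer with (1) an $O(NM^2)$ objective that, up to an additive constant, is asymptotically equal to the squared Wasserstein error, (2) a proof that the resulting bound is the smallest of its type on every problem, and (3) a lower bound for all deterministic linear-time objectives that matches our guarantee exactly.

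Earlier guarantees mostly follow one of two routes. The first uses the Kullback–Leibler (KL) divergence minimized by variational inference (Titsias, 2009). Burt et al. (2020) bound it from above and below and deduce pointwise guarantees, and Xun (2026) compares it with a projection residual, with sharp constants. Titsias (2025) and Bui et al. (2025) tighten the evidence lower bound (ELBO). The second route bounds a Wasserstein distance from above, using the pF divergence (Huggins et al., 2019), the KL divergence (Ohn, 2026), or a low-rank approximation error (Kressner et al., 2020; Stephenson, 2026). An upper bound alone does not show that its minimizer is competitive with the best inducing points. We know of no earlier linear-time objective with such a guarantee independent of the kernel, the noise and $N$, and of no lower bound over objectives.

After fixing notation in Section 2, we show in Section 3 that the pF and KL divergences can select arbitrarily poor inducing points even when nearly perfect ones exist. Section 4 shows that replacing the trace in the ELBO by a log-determinant removes this failure. Section 5 gives the two lower bounds. All proofs are in the appendix.

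## 2 Sparse Gaussian process regression

A *problem* consists of a positive semidefinite kernel $k$ on a set $\mathcal X$, inputs $X=(x_1,\dots,x_N)$, responses $y\in\mathbb R^N$ and a noise variance $\sigma^2>0$. The model is
$$f\sim\mathrm{GP}(0,k),\qquad y\mid f\sim\mathcal N(f_X,\sigma^2I).$$
We write $\pi$ for its posterior and $\mathcal L$ for its log-likelihood.

For an inducing set $Z\subseteq\mathcal X$ of size $M$, let
$$K=k_{XX},\qquad Q=Q_Z=k_{XZ}k_{ZZ}^{+}k_{ZX},$$
where $+$ denotes the pseudoinverse. The deterministic training conditional (DTC) log-likelihood $\tilde{\mathcal L}$ replaces $f_X$ by $k_{XZ}k_{ZZ}^+f_Z$. Its posterior $\tilde\pi_Z$ is also the optimal variational approximation of Titsias (2009) for the same $Z$. The objectives we compare therefore differ only in which $Z$ they select.

It is convenient to work in finite dimensions. Let $\phi_x=k(x,\cdot)$ be the feature of $x$ in the reproducing kernel Hilbert space $\mathbb H_k$. Let $U$ be the span of the features of $X\cup Z$. Let $V=V_Z$ be the span of the features of $Z$, with orthogonal projection $P$.

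Under the prior, $f=w+f_\perp$, where $w$ is standard Gaussian on $U$ and $f_\perp$ is an independent process vanishing on $X\cup Z$. Both likelihoods depend only on $w$. Put $\Phi=(\phi_{x_1},\dots,\phi_{x_N})$ and $A=\Phi\Phi^\top/\sigma^2$. The two posterior laws of $w$ are $\mathcal N(m,\Sigma)$ and $\mathcal N(\tilde m,\tilde\Sigma)$, where
$$\Sigma=(I+A)^{-1},\quad m=\Sigma\Phi y/\sigma^2,\qquad \tilde\Sigma=(I+PAP)^{-1},\quad\tilde m=\tilde\Sigma P\Phi y/\sigma^2. \tag{1}$$
In these terms $K=\Phi^\top\Phi$ and $Q=\Phi^\top P\Phi$.

## 3 Wasserstein error and existing objectives

The pF-DTC algorithm of Huggins et al. (2019) measures transport in the norm of $\mathbb H_k$, which is their choice $r=k$. We do the same, and define the *error* of $Z$ by
$$W(Z)^2=\inf\ \mathbb E\|f-\tilde f\|_k^2 .$$
The infimum is over couplings of $\pi$ and $\tilde\pi_Z$, and the norm is infinite outside $\mathbb H_k$.

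When $f-\tilde f\in\mathbb H_k$, its projection on $U$ is $w-\tilde w$. It is therefore optimal to give both processes the same $f_\perp$. The formula for Gaussian measures (Gelbrich, 1990) yields
$$W^2=\|m-\tilde m\|^2+\beta^2,\qquad \beta^2=\operatorname{tr}\Sigma+\operatorname{tr}\tilde\Sigma-2\operatorname{tr}\big(\tilde\Sigma^{1/2}\Sigma\tilde\Sigma^{1/2}\big)^{1/2}. \tag{2}$$
Enlarging $U$ does not change (2), so we may compute with any Euclidean features whose inner products are $k$.

Let $\mu,\tilde\mu$ be the two mean functions and $s,\tilde s$ the two standard deviation functions. Since $|h(x)|^2\le k(x,x)\|h\|_k^2$,
$$(\mu(x)-\tilde\mu(x))^2+(s(x)-\tilde s(x))^2\le k(x,x)\,W^2\quad\text{for all }x\in\mathcal X. \tag{3}$$
Both standard deviations lie in $[0,k(x,x)^{1/2}]$, so (3) is informative about them only when $W<1$.

For an auxiliary distribution $\nu$, the pF divergence is given by
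$$d_{\mathrm{pF},\nu}^2=\mathbb E_\nu\big\|\tilde\Sigma\,\nabla_w(\mathcal L-\tilde{\mathcal L})\big\|^2 .$$
Huggins et al. (2019) prove that $W\le\|d\pi/d\nu\|_\infty^{1/2}d_{\mathrm{pF},\nu}$, and suggest taking $\nu$ to be the posterior given a subset of the data. The inequality of Talagrand (1996) gives $W^2\le2\,\mathrm{KL}(\tilde\pi_Z\|\pi)$, because $\Sigma\preceq I$. Neither bound is a reliable guide to the best $Z$.

**Proposition 3.1.** *For all $\varepsilon,\zeta>0$ there are a problem on a finite set $\mathcal X$ and an $M$ such that $\min_{|Z|=M}W(Z)\le\varepsilon$, while the unique minimizer of $\mathrm{KL}(\tilde\pi_Z\|\pi)$ over $|Z|=M$ has error at least $\zeta$. The same set uniquely minimizes $d_{\mathrm{pF},\nu}$ whenever $\nu$ is the posterior given a subset of the data.*

The proof is in Appendix A. The proposition includes the ideal choice $\nu=\pi$, so the failure does not come from the density ratio.

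## 4 Wasserstein DTC

**Definition 4.1.** Let $\psi(x)=2\log(1+x/2)-\log(1+x)$. The **Wasserstein DTC objective** and its **gap** are
$$J(Q)=y^\top(Q+\sigma^2I)^{-1}y-\operatorname{tr}\psi(Q/\sigma^2),\qquad \Delta(Z)=J(Q_Z)-J(K).$$

Written out,
$$J(Q)=\underbrace{y^\top(Q+\sigma^2I)^{-1}y+\log\det\Big(I+\frac Q{\sigma^2}\Big)}_{\text{(I)}}-\underbrace{2\log\det\Big(I+\frac Q{2\sigma^2}\Big)}_{\text{(II)}}.$$
Up to a constant, $-2\,\mathrm{ELBO}$ is the same expression with (II) replaced by $\operatorname{tr}Q/\sigma^2$. By the Woodbury and determinant identities, $J(Q_Z)$ takes $O(NM^2)$ time and $O(NM)$ space for $M\le N$. It needs no auxiliary distribution. The constant $J(K)$ plays no part in optimizing $Z$.

To state the guarantee, let
$$\omega(b)=2\log\Big(1+\frac{b^2}{2(1-b)}\Big),\qquad 0\le b<1,$$
and define $g\ge0$ by
$$g(\varepsilon)^2=\sup\Big\{\frac{u^2}{(1-b)^2}+\omega(b)\ :\ u^2+b^2\le\varepsilon^2,\ 0\le b<1\Big\}. \tag{4}$$
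For $\varepsilon\ge1$, letting $b\to1$ gives $g(\varepsilon)=\infty$. For $\varepsilon<1$, the inequality $\omega(b)\le b^2/(1-b)$ gives $g(\varepsilon)\le\varepsilon/(1-\varepsilon)$. As $\varepsilon\to0$, the expression in (4) at $u^2=\varepsilon^2-b^2$ is $\varepsilon^2+2b\varepsilon^2-b^3+O(\varepsilon^4)$. Maximizing over $b$ gives
$$g(\varepsilon)=\varepsilon+(2/3)^{3/2}\varepsilon^2+O(\varepsilon^3).$$
For example, $g(0.1)\approx0.106$ and $g(0.5)\approx0.71$.

**Theorem 4.2.** *For every problem and every inducing set,*
$$W\le\sqrt\Delta\le g(W).$$
*In particular,*
$$\frac{\sqrt\Delta}{1+\sqrt\Delta}\le W\le\sqrt\Delta. \tag{5}$$

The proof, in Appendix B, applies to any subspace $V$ in (1). It therefore also covers inducing variables that are linear combinations of function values.

**Corollary 4.3.** *If $J(Q_{Z'})\le J(Q_Z)+\eta$ with $\eta\ge0$, then $W(Z')^2\le g(W(Z))^2+\eta$. In particular, if a family of inducing sets has a member with error at most $\varepsilon$, then every minimizer of $J$ over that family has error at most $g(\varepsilon)$.*

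Indeed, $W(Z')^2\le\Delta(Z')\le\Delta(Z)+\eta$, and $g$ is nondecreasing.

**Remark 4.4.** The KL divergence has a similar form (Titsias, 2009; Xun, 2026, Eq. 2). With $\chi(x)=x-\log(1+x)$,
$$2\,\mathrm{KL}(\tilde\pi_Z\|\pi)=y^\top\big[(Q+\sigma^2I)^{-1}-(K+\sigma^2I)^{-1}\big]y+\operatorname{tr}\chi(K/\sigma^2)-\operatorname{tr}\chi(Q/\sigma^2). \tag{6}$$
Both $\psi$ and $\chi-\psi$ are increasing. Hence adding inducing points never increases $\Delta$, and $\Delta\le2\,\mathrm{KL}$. Wild et al. (2021) identified the quadratic term in (6) with an excess ridge regression objective, and we use their identity. The main new step is the two-sided comparison of the log-determinant terms with the covariance distance $\beta$.

## 5 Lower bounds

### 5.1 Separable bounds

The KL divergence can be optimized cheaply because it separates into a term that uses only the inducing columns of the kernel and a term that does not involve $Z$. We first consider all Wasserstein bounds with this structure.

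**Definition 5.1.** A **separable bound** is a real-valued quantity
$$D=F(k_{XZ},k_{ZZ},y,\sigma)+F_0(K,y,\sigma),$$
defined for all problems and inducing sets of every size, such that $D\ge W^2$ always and $D=0$ whenever $Q=K$.

No regularity or computability is required of $F$ and $F_0$. Both $\Delta$ and $2\,\mathrm{KL}$ are separable bounds.

**Theorem 5.2.** *Every separable bound satisfies $D\ge\Delta$, on every problem and for every inducing set.*

The proof is in Appendix C. It passes from $Q$ to $K$ in many small steps. A separable bound is additive along the steps, and by (5) the squared errors of the steps sum to $\Delta$ in the limit.

### 5.2 Deterministic objectives

An objective might do better by reading more of the kernel, as pF-DTC does through $\nu$. It might also select good sets without being a bound at all. The next definition allows both.

**Definition 5.3.** A **deterministic objective with budget $q$** is a deterministic algorithm that receives a finite set of labels $\mathcal X$ together with $X,y,\sigma$ and $Z$. It accesses the kernel through at most $q(N,M)$ adaptively chosen evaluations $k(x,x')$, with $x,x'\in\mathcal X$, and returns a score $F(Z)$. Its other computation is unrestricted.

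Scores may lie in any totally ordered set, so fixed tie-breaking rules are included.

**Theorem 5.4.** *Let $F$ be a deterministic objective whose budget satisfies $q(N,M)=o(N^{3/2})$ for each fixed $M$. For every $\varepsilon>0$ and $0<\zeta<g(\varepsilon)$, there are a problem on a finite set $\mathcal X$ and an $M$ such that*
$$\min_{|Z|=M}W(Z)\le\varepsilon,$$
*but some global minimizer of $F$ over $|Z|=M$ has error greater than $\zeta$.*

Together with Corollary 4.3, this shows that $g$ is exactly the best guarantee in the class. In particular, a finite guarantee is possible if and only if $\varepsilon<1$. The class contains $J$, the ELBO, the tighter bound of Titsias (2025), and every linear-time implementation of pF-DTC with a fixed auxiliary subset.

The proof, in Appendix D, compares two inducing sets. One misses a single component of the signal entirely. The other is slightly misaligned with many components, and its squared errors accumulate to nearly $g(\varepsilon)^2$. We arrange these comparisons in a cycle, so any scoring rule gets one of them wrong.

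Further kernel evaluations are made uninformative by changing the entries the algorithm did not read. This is the standard adversary method for deterministic matrix algorithms (see, e.g., Bhattacharjee et al., 2024). Here the change must also keep the kernel positive semidefinite and leave the posterior almost unchanged.

## 6 Discussion

The Wasserstein error of a sparse GP can be minimized through an objective with the same order of cost as the ELBO. The loss is a factor $1+O(\varepsilon)$ when the best error is $\varepsilon$, and no deterministic linear-time objective has a smaller worst-case loss.

These results concern the choice of objective, with hyperparameters fixed. They do not give an efficient global optimizer for $J$, and we have not tested it empirically. As with the pF divergence, reporting the bound numerically requires an additive constant that is expensive to compute. Theorem 5.4 concerns arbitrary kernels and objectives that score one set at a time. It leaves open whether randomized objectives, or objectives designed for a particular kernel, can improve on $g$. Other transport norms and non-Gaussian likelihoods also remain open.

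# Appendix

Replacing $(k,y,\sigma)$ by $(k/\sigma^2,y/\sigma,1)$ changes neither $W$ nor $J$, so we take $\sigma=1$ in Appendices A, B and D. We will use
$$\psi'(x)=\frac{x}{(1+x)(2+x)}\in[0,x/2]\qquad(x\ge0).$$

## A Proof of Proposition 3.1

We use Theorem 4.2, whose proof is independent of this one. Let $\mathcal X=X=\{0,1,\dots,n\}$ and $M=n$. Set $y_0=2\zeta$ and all other responses to zero. With $\Pi=\mathbf1\mathbf1^\top/n$ and $\Lambda>n\varepsilon$, let
$$K=(1)\oplus K',\qquad K'=\Lambda(I-\Pi)+\varepsilon\Pi .$$
Write $Z_i=\mathcal X\setminus\{i\}$.

The component of $\nabla_w(\mathcal L-\tilde{\mathcal L})$ in $V^\perp$ is $(I-P)\Phi(y-f_X)$. The operator $\tilde\Sigma$ preserves $V$ and is the identity on $V^\perp$. Hence
$$d_{\mathrm{pF},\nu}^2\ge\mathbb E_\nu\,(y-f_X)^\top(K-Q)(y-f_X). \tag{A.1}$$

For $Z_0$, the posterior mean at the point $0$ is wrong by $\zeta$, so $W(Z_0)\ge\zeta$ by (3). The whole gradient difference is $\phi_0(y_0-f(0))$, so
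$$d_{\mathrm{pF},\nu}^2=\mathbb E_\nu(y_0-f(0))^2\le1+4\zeta^2.$$
By (6), $2\,\mathrm{KL}=2\zeta^2+1-\log2$.

For $Z_i$ with $i\ge1$, the only nonzero entry of $K-Q$ is its $i$th diagonal entry,
$$v=\frac1{(K'^{-1})_{ii}}=\Big(\frac{1-1/n}{\Lambda}+\frac1{n\varepsilon}\Big)^{-1}.$$
This increases to $n\varepsilon$ as $\Lambda\to\infty$. The block of $Q$ corresponding to $K'$ is singular. By Weyl's inequalities, its other $n-1$ eigenvalues lie in $[\Lambda-v,\Lambda]$. The quadratic terms in $\Delta$ and in (6) vanish. Thus, as $\Lambda\to\infty$,
$$\Delta\to\psi(\varepsilon)\le\varepsilon^2/4,\qquad 2\,\mathrm{KL}\to n\varepsilon-\log(1+\varepsilon).$$
Conditioning on more data reduces variance, so (A.1) gives
$$d_{\mathrm{pF},\nu}^2\ge v\operatorname{Var}_\pi f(i)\ge v\Big(1-\frac1n\Big)\frac\Lambda{1+\Lambda}\longrightarrow(n-1)\varepsilon .$$

Choose $n$ with $(n-1)\varepsilon>1+4\zeta^2$, and then take $\Lambda$ large. Both objectives strictly prefer $Z_0$, while $W(Z_i)\le\varepsilon$ for every $i\ge1$. ∎

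## B Proof of Theorem 4.2

Write $\Delta=\Delta_{\rm m}+\Delta_{\rm c}$, where $\Delta_{\rm m}$ is the quadratic term in $y$ and $\Delta_{\rm c}=\operatorname{tr}\psi(K)-\operatorname{tr}\psi(Q)$. We will show that
$$\beta^2\le\Delta_{\rm c}\le\omega(\beta),\qquad \|m-\tilde m\|^2\le\Delta_{\rm m}\le\frac{\|m-\tilde m\|^2}{(1-\beta)^2}, \tag{B.1}$$
where the upper bounds are asserted for $\beta<1$. By (2) and (4), this gives $W\le\sqrt\Delta\le g(W)$. The left inequality in (5) follows from $g(W)\le W/(1-W)$ when $W<1$, and is trivial otherwise.

We need two elementary facts. First, if $G\succ0$, $E\succeq0$ and $G+E\preceq cI$, then
$$\frac{\operatorname{tr}E}{c}\le\log\frac{\det(G+E)}{\det G}\le\operatorname{tr}(G^{-1}E). \tag{B.2}$$
This holds because the middle term equals $\int_0^1\operatorname{tr}((G+tE)^{-1}E)\,dt$.

Second, let $\Omega(x)=\omega(\sqrt x)$ on $[0,1)$. For $0<\rho\le1$,
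$$\Omega((1-\rho)^2)=2\log\frac{1+\rho^2}{2\rho},\qquad\Omega'((1-\rho)^2)=\frac{1+1/\rho}{1+\rho^2}. \tag{B.3}$$
The last expression decreases in $\rho$ and equals $1$ at $\rho=1$. So $\Omega$ is increasing and convex, with $\Omega(0)=0$ and $\Omega(x)\ge x$. In particular, it is superadditive.

### B.1 Block coordinates

Write $A$ in blocks according to $U=V\oplus V^\perp$, and set
$$T=(I+A_{11})^{-1},\qquad R=(I+A_{22}-A_{21}TA_{12})^{-1/2},\qquad\Gamma=-TA_{12}R.$$
Block inversion gives
$$\Sigma=\begin{pmatrix}T&0\\0&0\end{pmatrix}+\begin{pmatrix}\Gamma\\R\end{pmatrix}\begin{pmatrix}\Gamma\\R\end{pmatrix}^{\!\top},\qquad\tilde\Sigma=\begin{pmatrix}T&0\\0&I\end{pmatrix}.$$
Since $\Sigma\preceq I$,
$$R^2+\Gamma^\top\Gamma\preceq I. \tag{B.4}$$
Choose orthonormal bases in which $T=\operatorname{diag}(\tau_i)$ and $R=\operatorname{diag}(\rho_j)$. All $\tau_i$ and $\rho_j$ lie in $(0,1]$. Put
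$$E=\Gamma^\top(I+T)^{-1}\Gamma,\qquad\gamma_j=E_{jj}=\sum_i\frac{\Gamma_{ij}^2}{1+\tau_i}.$$

### B.2 The covariance terms

**Lemma B.1.**
$$\sum_j\Big[(1-\rho_j)^2+\frac{2\rho_j}{1+\rho_j}\gamma_j\Big]\le\beta^2\le\sum_j\big[(1-\rho_j)^2+\gamma_j\big].$$

*Proof.* In this proof $\pi$ denotes the number. For $x\ge0$ and $a,b>0$,
$$\sqrt x=\frac1\pi\int_0^\infty\log\Big(1+\frac x{t^2}\Big)dt,\qquad\frac2\pi\int_0^\infty\frac{t^2\,dt}{(t^2+a^2)(t^2+b^2)}=\frac1{a+b}.$$
We have $\tilde\Sigma^{1/2}\Sigma\tilde\Sigma^{1/2}=\operatorname{diag}(T^2,0)+YY^\top$, where $Y=\binom{T^{1/2}\Gamma}{R}$. The first integral and the matrix determinant lemma give
$$\begin{aligned}\operatorname{tr}(\tilde\Sigma^{1/2}\Sigma\tilde\Sigma^{1/2})^{1/2}&=\operatorname{tr}T+\frac1\pi\int_0^\infty\log\det\Big(I+\frac{R^2}{t^2}+\Gamma^\top T(T^2+t^2I)^{-1}\Gamma\Big)dt\\&=\operatorname{tr}T+\operatorname{tr}R+\tfrac12\mathcal I,\end{aligned}$$
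where
$$\mathcal I=\frac2\pi\int_0^\infty\log\frac{\det(t^2I+R^2+E_t)}{\det(t^2I+R^2)}\,dt,\qquad E_t=t^2\,\Gamma^\top T(T^2+t^2I)^{-1}\Gamma .$$
Substituting in (2),
$$\beta^2=\sum_j(1-\rho_j)^2+\sum_{i,j}\Gamma_{ij}^2-\mathcal I .$$

Since $E_t\preceq\Gamma^\top\Gamma$, (B.4) allows us to apply (B.2) with $c=t^2+1$. The second integral then gives
$$\sum_{i,j}\Gamma_{ij}^2\frac{\tau_i}{1+\tau_i}\le\mathcal I\le\sum_{i,j}\Gamma_{ij}^2\frac{\tau_i}{\rho_j+\tau_i}.$$
The left inequality yields the upper bound on $\beta^2$. The right one yields the lower bound, because
$$\frac{\rho}{\rho+\tau}\ge\frac{2\rho}{(1+\rho)(1+\tau)}$$
is equivalent to $(1-\rho)(1-\tau)\ge0$. ∎

**Lemma B.2.**
$$\sum_j\big[\omega(1-\rho_j)+\gamma_j\big]\le\Delta_{\rm c}\le\sum_j\Big[\omega(1-\rho_j)+\frac{2\gamma_j}{1+\rho_j^2}\Big].$$

*Proof.* The nonzero eigenvalues of $K$ and $Q$ are those of $A$ and $A_{11}$, respectively. Schur complements and the identity $(2I+A_{11})^{-1}=T-T(I+T)^{-1}T$ give
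$$\frac{\det(I+A)}{\det(I+A_{11})}=\det R^{-2},\qquad\frac{\det(I+A/2)}{\det(I+A_{11}/2)}=\det\frac{I+R^{-2}+R^{-1}ER^{-1}}2 .$$
Therefore, by (B.3),
$$\Delta_{\rm c}=2\log\frac{\det(I+R^2+E)}{\det(2R)}=\sum_j\omega(1-\rho_j)+2\log\frac{\det(I+R^2+E)}{\det(I+R^2)}.$$
By (B.4), $I+R^2+E\preceq2I$. Now apply (B.2) with $c=2$. ∎

The two lemmas and $\omega(b)\ge b^2$ give $\beta^2\le\Delta_{\rm c}$.

Suppose now that $\beta<1$, and let $b_j^2$ be the $j$th summand on the left in Lemma B.1. By convexity and (B.3),
$$\Omega(b_j^2)\ge\omega(1-\rho_j)+\frac{1+1/\rho_j}{1+\rho_j^2}\cdot\frac{2\rho_j}{1+\rho_j}\gamma_j=\omega(1-\rho_j)+\frac{2\gamma_j}{1+\rho_j^2}.$$
Lemma B.2 and superadditivity give
$$\Delta_{\rm c}\le\sum_j\Omega(b_j^2)\le\Omega\Big(\sum_jb_j^2\Big)\le\omega(\beta).$$

### B.3 The mean terms

The function $\|w\|^2+\|y-\Phi^\top w\|^2$ is minimized over $U$ at $m$, with value $y^\top(I+K)^{-1}y$. It is minimized over $V$ at $\tilde m$, with value $y^\top(I+Q)^{-1}y$. With $h=m-\tilde m$, it follows that
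$$\Delta_{\rm m}=h^\top(I+A)h\ge\|h\|^2.$$
Optimality over $V$ also gives $P(I+A)h=0$, that is, $h_1=-TA_{12}h_2$. Hence $\Delta_{\rm m}=h_2^\top R^{-2}h_2$. Lemma B.1 implies $\rho_j\ge1-\beta$ for every $j$. So $\Delta_{\rm m}\le\|h\|^2/(1-\beta)^2$ when $\beta<1$, which completes (B.1). ∎

## C Proof of Theorem 5.2

Fix $y$ and $\sigma$. Every pair $0\preceq Q'\preceq K'$ occurs as the pair $(Q,K)$ of some problem and inducing set. To see this, let $(e_i)$ be the standard basis of $\mathbb R^N$. Give $x_i$ the feature $(Q'^{1/2}e_i,(K'-Q')^{1/2}e_i)$, and take inducing features $(e_i,0)$ for $i\le N$.

**Lemma C.1.** *Let $0\preceq Q\preceq K$ and $K_i=Q+\frac iL(K-Q)$ for $0\le i\le L$. Let $W_i$ be the error in any realization of the pair $(K_{i-1},K_i)$. Then $\sum_{i=1}^LW_i^2\to J(Q)-J(K)$ as $L\to\infty$.*

*Proof.* The gaps $\Delta_i=J(K_{i-1})-J(K_i)$ are nonnegative and sum to $J(Q)-J(K)$. Their maximum tends to zero, since $J$ is uniformly continuous on the segment from $Q$ to $K$. By (5),
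$$\frac{\Delta_i}{(1+\sqrt{\Delta_i})^2}\le W_i^2\le\Delta_i.$$
Summing over $i$ proves the claim. ∎

Let $D$ be a separable bound. The kernel $(x,x')\mapsto k_{xZ}k_{ZZ}^+k_{Zx'}$ has the same blocks $k_{XZ}$ and $k_{ZZ}$ as $k$, and its training matrix is $Q$. For that kernel $D=0$, so
$$F(k_{XZ},k_{ZZ},y,\sigma)=-F_0(Q,y,\sigma).$$
Suppressing $y$ and $\sigma$, we conclude that $D=F_0(K)-F_0(Q)$ on every problem. Hence
$$D=\sum_{i=1}^L\big[F_0(K_i)-F_0(K_{i-1})\big]\ge\sum_{i=1}^LW_i^2 .$$
Letting $L\to\infty$ gives $D\ge\Delta$. ∎

## D Proof of Theorem 5.4

The following lemma lets us prescribe the entries that the objective reads.

**Lemma D.1.** *Let a graph have $n$ vertices and at most $p$ edges, and let $1\le d\le n$. There is a matrix $C\succeq0$ with every diagonal entry equal to $d+1$, with $C_{xx'}=1$ on every edge, and with*
$$\|C\|_F^2\le n(d+1)^2+5pn/d.$$

*Proof.* Let $H$ be the set of vertices of degree greater than $d$, so that $|H|\le2p/d$. Call the other vertices light. For $h\in H$, let $N_h$ be its set of light neighbors and put $v_h=\sqrt d\,\mathbf1_{\{h\}}+\mathbf1_{N_h}/\sqrt d$. Define
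$$C'=\mathbf1_H\mathbf1_H^\top+\sum_{h\in H}v_hv_h^\top .$$
This matrix equals $1$ on every edge meeting $H$, and its diagonal entries on $H$ equal $d+1$. An entry indexed by two light vertices, possibly equal, is their number of common neighbors in $H$ divided by $d$. It therefore lies in $[0,1]$.

For each edge $\{x,x'\}$ between light vertices, add $(1-C'_{xx'})\mathbf1_{\{x,x'\}}\mathbf1_{\{x,x'\}}^\top$. All edge entries now equal $1$, and all diagonal entries are at most $d+1$. Raise the diagonal to $d+1$ to obtain $C$.

The off-diagonal entries of $C$ lie in $[0,1]$, and their sum is at most
$$|H|^2+\sum_h|N_h|^2/d+2p\le2pn/d+pn/d+2p\le5pn/d.$$
This also bounds the sum of their squares. ∎

### D.1 Parameters

By (4) and continuity, choose $u\ge0$ and $b\in(0,1)$ with
$$u^2+b^2<\varepsilon^2,\qquad\frac{u^2}{(1-b)^2}+\omega(b)>\zeta^2.$$
Set $\lambda=(1-b)^{-2}-1$ and $a=u(1+\lambda)/\sqrt\lambda$.

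For $\kappa>0$ and $0\le\kappa'\le\kappa$, consider the problem with one observation $y=a$, training feature $(\sqrt\kappa,0)$, and inducing feature $(\sqrt{\kappa'/\kappa},\sqrt{1-\kappa'/\kappa})$. It has $K=\kappa$ and $Q=\kappa'$. Call its error $W(\kappa,\kappa')$. Direct calculation gives
$$W(\lambda,0)^2=u^2+b^2,\qquad J(0)-J(\lambda)=\frac{u^2}{(1-b)^2}+\omega(b).$$
By Lemma C.1, we can fix $L\ge1$ such that
$$W(\lambda,0)<\varepsilon,\qquad\sum_{i=1}^LW\Big(\frac{i\lambda}L,\frac{(i-1)\lambda}L\Big)^2>\zeta^2. \tag{D.1}$$
Set $M=L+2$.

### D.2 A cycle of inducing sets

Let $j,s,t$ range over the integers modulo $L+1$, and let $*$ be one further index. Let $\mathcal S$ have orthonormal basis $\{e_*\}\cup\{e_j,e_j'\}_j$. Define the levels
$$\lambda_j^s=\frac\lambda L\big((j-s)\bmod(L+1)\big)\in\{0,\lambda/L,\dots,\lambda\}.$$
Given positive *strengths* $\kappa_j\ge\lambda_j^s$, define $M$ vectors
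$$z_j^s=\sqrt{\lambda_j^s/\kappa_j}\;e_j+\sqrt{1-\lambda_j^s/\kappa_j}\;e_j',\qquad z_*^s=e_*-\sum_jz_j^s. \tag{D.2}$$
They are linearly independent and sum to $e_*$. We always set $\kappa_*=\lambda$.

The *strengths for step $t$* are
$$\kappa_j=\max(\lambda_j^t,\lambda_j^{t+1})\in[\lambda/L,\lambda].$$
For $j\ne t$ we have $\lambda_j^t=\kappa_j$ and $\lambda_j^{t+1}=\kappa_j-\lambda/L$. For $j=t$ we have $\lambda_t^t=0$ and $\lambda_t^{t+1}=\kappa_t=\lambda$. With these strengths, $z_j^t$ and $z_j^{t+1}$ are linearly independent for each $j$. The spans of the families $z^t$ and $z^{t+1}$ therefore intersect exactly in $\mathbb Re_*$.

Call a subspace *mixed* if it is spanned by a proper subfamily of $z^t$ together with a proper subfamily of $z^{t+1}$. No mixed subspace contains $e_*$. Indeed, suppose $e_*=v+v'$, with $v$ and $v'$ in the spans of the two subfamilies. Then $v$ and $v'$ lie in both full spans, so they are multiples of $e_*$. But the expansion of $e_*$ in either family uses every member. This forces $v=v'=0$, a contradiction.

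There are finitely many steps and mixed subspaces. We can therefore fix $a_*$ so large that, for every step, the vector
$$m^0=\frac{a_*\sqrt\lambda}{1+\lambda}e_*+\sum_j\frac{a\sqrt{\kappa_j}}{1+\kappa_j}e_j \tag{D.3}$$
has distance at least $2(\zeta+1)$ from every mixed subspace. All choices made so far remain fixed as the sample size grows.

### D.3 Running the objective

Let $X$ consist of $M$ groups of $n$ distinct points, indexed by $j$ and $*$, so that $N=Mn$. The responses are $a/\sqrt n$ in each group $j$ and $a_*/\sqrt n$ in group $*$. Put
$$p=(L+1)\,q(N,M),\qquad d=(p+n)^{1/3}.$$
Since $p=o(n^{3/2})$, as $n\to\infty$ we have
$$d\to\infty,\qquad d/\sqrt n\to0,\qquad p/(nd)\to0. \tag{D.4}$$
Let $\mathcal X$ consist of $X$ and $B$ further labels.

For each $s$, define a *reference problem* with all strengths equal to $\lambda$, as follows.

- A point $x$ in group $j$, including $j=*$, has feature $\sqrt{\lambda/n}\,e_j+\xi_x$. The vectors $\xi_x$ are orthogonal to $\mathcal S$ and to each other, and have squared norm $\lambda d/n$.
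- A set $Z^s$ of $M$ of the further labels carries the features (D.2).
- Every other label has feature zero.

Run the objective on $Z^s$ in this problem, and call the score $F_s$.

We can choose the labels so that the sets $Z^s$ are disjoint and no run queries a label belonging to another run. To do so, choose the tuple of labels for each run independently and uniformly among tuples with distinct entries. A run involves at most $2q(N,M)+M$ of the further labels, and these are independent of the other tuples. The probability of a conflict is at most $(L+1)^2M(2q(N,M)+M)/B$, which is less than one for large $B$.

Scores cannot increase strictly all the way around a cycle. So there is a step $t$ with
$$F_{t+1}\le F_t. \tag{D.5}$$

### D.4 The hard problem

Use the strengths for this step $t$. In each group, form the graph of pairs of distinct points queried in any run. It has at most $p$ edges. Let $C_j$ be the matrix that Lemma D.1 provides for group $j$. Give a point $x$ in group $j$, including $j=*$, the feature
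$$\phi_x=\sqrt{\kappa_j/n}\,e_j+\xi_x.$$
Here the $\xi_x$ are orthogonal to $\mathcal S$, and their Gram matrix $\Xi$ is block diagonal with blocks
$$\Xi_j=\frac{\lambda-\kappa_j}nC_j+\frac{\kappa_jd}nI\succeq\frac{\lambda d}{Ln}I. \tag{D.6}$$
Give $Z^t$ and $Z^{t+1}$ the features (D.2), and give all remaining labels feature zero.

For $s\in\{t,t+1\}$, the run on $Z^s$ receives the same answers as in its reference problem:

- A diagonal training entry is $\lambda(d+1)/n$.
- A queried off-diagonal training entry is $\lambda/n$ within a group and zero between groups.
- Entries on $Z^s\times(X\cup Z^s)$ do not depend on the strengths. This is because the $z_j^s$ are orthonormal and $\langle\phi_x,z_j^s\rangle=\sqrt{\lambda_j^s/n}$ for $x$ in group $j$.
- Every other queried entry is zero.

By determinism and (D.5), $F(Z^{t+1})\le F(Z^t)$ in the hard problem. Hence $F$ has a global minimizer other than $Z^t$. It remains to show, for large $n$, that $Z^t$ has error below $\varepsilon$ and that every other set of size $M$ has error above $\zeta$.

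### D.5 The errors

Let $\pi^0$ be the approximation (1) for the subspace $\mathcal S$. Equivalently, it is the exact posterior after deleting the vectors $\xi_x$. Its mean is (D.3), and its training matrix is $K^0=K-\Xi$.

Lemma D.1 and (D.4) give $\|\Xi\|_F\to0$, while $\|y\|$ and $\|K^0\|_F$ do not depend on $n$. Integrating the derivative of $J$ along the segment from $K^0$ to $K$, and using $0\le\psi'(x)\le x/2$, gives
$$J(K^0)-J(K)\le\|y\|^2\|\Xi\|_F+\tfrac12\big(\|K^0\|_F+\|\Xi\|_F\big)\|\Xi\|_F\longrightarrow0 .$$
By Theorem 4.2, the distance from $\pi^0$ to $\pi$ tends to zero. Let $W^0(Z)$ be the distance from $\tilde\pi_Z$ to $\pi^0$. The triangle inequality gives
$$\sup_Z|W(Z)-W^0(Z)|\to0. \tag{D.7}$$

For $s\in\{t,t+1\}$, the space $V_{Z^s}\subseteq\mathcal S$ is spanned by $e_*$ and the $z_j^s$. Both $\pi^0$ and $\tilde\pi_{Z^s}$ are products over the planes $\operatorname{span}(e_j,e_j')$ and the orthogonal complement of these planes, on which they agree. In plane $j$ they are the posteriors of the one-observation problem of Section D.1. Therefore
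$$W^0(Z^s)^2=\sum_jW(\kappa_j,\lambda_j^s)^2.$$
For $s=t$ this sum is $W(\lambda,0)^2$. For $s=t+1$ it is the sum in (D.1). By (D.7), for large $n$,
$$W(Z^t)<\varepsilon,\qquad W(Z^{t+1})>\zeta.$$

Finally, let $Z$ be any other set of size $M$. It contains neither $Z^t$ nor $Z^{t+1}$. Every $v\in V_Z$ can thus be written as $v=v_0+v_1+\xi$, where $v_0$ lies in a mixed subspace and
$$v_1+\xi=\sum_{x\in Z\cap X}\alpha_x\phi_x,\qquad v_1\in\mathcal S,\quad\xi\perp\mathcal S .$$
By Cauchy–Schwarz and (D.6), once $d\ge ML$,
$$\|v_1\|^2\le\frac{M\lambda}n\|\alpha\|^2\le\frac{ML}d\|\xi\|^2\le\|\xi\|^2.$$
It follows that
$$\|m^0-v\|^2\ge\|m^0-v_0-v_1\|^2+\|v_1\|^2\ge\tfrac12\|m^0-v_0\|^2\ge2(\zeta+1)^2 .$$
The mean of $\tilde\pi_Z$ lies in $V_Z$, so $W^0(Z)\ge\zeta+1$. By (D.7), $W(Z)>\zeta$ for all such $Z$ once $n$ is large. ∎
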